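# Polynomial Batches Need Nearly $n$ Rounds to Minimize a Strongly Quasiconvex Non-differentiable Function on $\mathbb R^n$ to High Accuracy

Claude

*Autonomous unpublished manuscript*

We study black-box schemes that query a locally Lipschitz, strongly quasiconvex function at $N$ points per round.

The main result is a worst-case lower bound for all randomized schemes. If the relative accuracy $\varepsilon$ is polynomially small in $n$, then order $n\ln(1/\varepsilon)/\ln(16N)$ rounds are necessary. Order $n\ln(1/\varepsilon)$ rounds of $2n+1$ exact function values are sufficient, so larger batches save at most a logarithmic factor.

More generally, let $L$ be the Lipschitz constant, $\mu$ the modulus, $\varepsilon$ the absolute accuracy and $\kappa=L^2/(\mu\varepsilon)$. For $N\ge 2n+1$ we determine the number of rounds up to a factor $O(\ln^2(nN))$ when $\kappa\le\sqrt n$ or $\kappa\ge n^2$. For intermediate $\kappa$ we prove lower and upper bounds that do not match.

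**Keywords:** strongly quasiconvex function, finite differences, batch methods, parallel oracle complexity.

**Introduction.** Khachatryan and Hovhannisyan [1] analysed a two-point finite-difference scheme for nonsmooth strongly quasiconvex functions. Khachatryan and Lara [2] then showed that the subgradient method keeps its strongly convex rate on this class, under a regularity assumption. These results suggest that strong quasiconvexity serves a black-box method as well as strong convexity does.

Batch schemes are mentioned in [1], but the analysis there uses one direction per iteration. The values in a batch can be computed simultaneously, so the natural cost is the number of rounds. We ask how far batches can reduce it.

For convex functions this question goes back to Nemirovski [3]. He proved a lower bound of order $(n/\ln(nN))^{1/3}\ln(1/\varepsilon)$ on the cube and conjectured the order $n\ln(1/\varepsilon)/\ln N$. To our knowledge, the lower bounds available for randomized methods with polynomial batches stop near $\sqrt n$ rounds [4–6].

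We prove that the order conjectured by Nemirovski is a lower bound for strongly quasiconvex functions, with a modulus of order $n^{-3}$ (Theorem 2). This says nothing about the convex conjecture itself. Theorem 3 covers moderate accuracies and separates the two settings. At relative accuracy $n^{-1/2}$, convex functions can be minimized in $\tilde O(n^{2/3})$ rounds of polynomial size, while strongly quasiconvex functions of small modulus need order $n/\ln n$. Theorems 4 and 5 give upper bounds that use only function values.

**Batch Finite-difference Approximation.** Finite differences at random points were applied to Lipschitz functions by Gupal [7]. For convex functions, batches combined with smoothing reduce the number of rounds [8, 6]. Normalized subgradient methods for quasiconvex functions go back to Nesterov [9].

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm and $B_r(x)$ is the closed ball.
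- $f'$ is the gradient, and $t_+=\max\{t,0\}$.
- $c$ and $C$ are positive absolute constants, and $\tilde O$ hides logarithmic factors.

Consider the problem
$$f(x)\to\min,\qquad x\in\mathbb R^n .$$

**Definition** [10]. A function $f$ is strongly quasiconvex with modulus $\mu>0$ if for all $x,y$ and $\lambda\in[0,1]$
$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\mu\lambda(1-\lambda)\|x-y\|^2 .$$

A continuous function of this kind has a unique minimizer $x^*$ (see [1]). Put $f^*=f(x^*)$. Taking $\lambda=1/2$ gives
$$f(x)-f^*\ge \mu\|x-x^*\|^2/4. \tag{1}$$

By (1), $f$ cannot be Lipschitz on the whole space. Let $\mathcal F$ be the class of locally Lipschitz functions with modulus $\mu$ that are $L$-Lipschitz on $\Omega=B_{L/(4\mu)}(0)$ and satisfy $\|x^*\|\le R$. Throughout,
$$n\ge2,\qquad 400\mu R\le L,\qquad 0<\varepsilon\le LR,\qquad \kappa=\frac{L^2}{\mu\varepsilon},\qquad \ell=\ln(nN).$$

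A *$(k,N)$-scheme* works in $k$ rounds and then outputs a point $\hat x$. In each round it queries at most $N$ points of $\mathbb R^n$, chosen from a random seed and the answers of earlier rounds. Computation between rounds is free. Let $D(\varepsilon,N)$ be the least $k$ for which some $(k,N)$-scheme using exact function values achieves $f(\hat x)-f^*\le\varepsilon$ with probability at least $1/2$ for every $f\in\mathcal F$.

Our lower bounds hold for every *local oracle*, whose answer at $x$ depends only on the values of $f$ in an arbitrarily small neighbourhood of $x$. Examples are values, gradients and the whole Clarke subdifferential.

The hard functions are built from the following observation.

**Proposition.** *If $q-\|\cdot\|^2$ is convex and $\psi$ is nondecreasing, then $q+\psi(q)$ is strongly quasiconvex with modulus 1. A finite maximum of functions with modulus 1 has modulus 1.*

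*Proof.* Let $m=\max\{q(x),q(y)\}$. At $\lambda x+(1-\lambda)y$ we have $q\le m-\lambda(1-\lambda)\|x-y\|^2$, and hence $\psi(q)\le\psi(m)$. Add these inequalities. The second claim is immediate from the definition. ∎

For example, if $\psi$ rises steeply and then stays constant, $q+\psi(q)$ has a gently sloping terrace above a cliff. A terrace conceals everything below it, yet does not raise the minimum. A convex function cannot flatten as it rises.

We also need a rescaling. Suppose $F$ has modulus 1 and $F-\|\cdot\|^2$ is $\Lambda$-Lipschitz on $\mathbb R^n$. Then
$$f(x)=\mu a^2F(x/a)\ \text{ belongs to }\mathcal F\quad\text{if}\quad \mu a\Lambda=L/2,\quad a\,\|\arg\min F\|\le R. \tag{2}$$

**Batch Schemes for Minimizing a Strongly Quasiconvex Non-differentiable Function on $\mathbb R^n$: Lower Bounds.** For comparison, we recall the convex result.

**Theorem 1** [6]. *A differentiable convex $L$-Lipschitz function with a minimizer in $B_R(0)$ can be minimized to accuracy $\varepsilon$, with high probability, in $\tilde O(n^{1/3}(LR/\varepsilon)^{2/3})$ rounds of $\mathrm{poly}(n,LR/\varepsilon)$ gradient queries.*

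The next two theorems are the main results.

**Theorem 2.** *Fix any $k\ge0$, $N\ge1$ and any $(k,N)$-scheme with a local oracle. Put $E=(16N)^{-7(k+1)/n}$.*

1) *There is $f\in\mathcal F$ such that, with probability at least $3/4$,*
$$f(\hat x)-f^*\ge \frac{LR}{1200\,n^3}\,E .$$

2) *There is a function $f$ with modulus $cn^{-3}$ that is 1-Lipschitz in the norm $\|\cdot\|_\infty$ on $[-1,1]^n$ and such that, with probability at least $3/4$,*
$$f(\hat x)-\min_{[-1,1]^n}f\ge E/16 .$$

**Theorem 3.** *Let $K=k+64\le n/(1024\,\ell)$. For every $(k,N)$-scheme with a local oracle there is $f\in\mathcal F$ such that, with probability at least $3/4$,*
$$f(\hat x)-f^*\ge c\min\left\{\frac{LR}{\sqrt K},\ \frac{L^2}{\mu K(1+K^2\ell/n)}\right\}.$$
*Consequently,*
$$D(\varepsilon,N)+1\ge c\min\left\{\Big(\frac{LR}{\varepsilon}\Big)^2,\ \kappa,\ \Big(\frac{n\kappa}{\ell}\Big)^{1/3},\ \frac n\ell\right\}. \tag{3}$$

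Each proof rests on one construction and one lemma.

The first construction uses nested boxes, as in the classical bounds of [11]. Revealing only the first violated constraint is a known device for separation oracles (see, e.g., [12]). Here a function of fixed modulus must enforce that order by itself, on the whole space and at all scales.

Put
$$b=\lceil\log_2(8N)\rceil,\quad \theta=3^{-b/n},\quad s_j=\theta^j,\quad H=54n^2,$$
and let $\Delta\ge56n$. Start from $[-1,1]^n$ and visit the coordinates cyclically. At each visit replace the current interval by its left or right third, according to an independent fair coin. Let $Q_j$ be the box after $jb$ visits, $c_j$ its centre, and $d_j(x)$ the $\|\cdot\|_\infty$-distance from $x$ to $Q_j$. Define
$$q_j(x)=\|x-c_j\|^2-9ns_j^2+Hs_jd_j(x),\qquad f_j=q_j+\Delta\min\{(q_j)_+,\,Hs_j^2/4\}.$$
Call $x$ *close* to $Q_j$ if $d_j(x)\le s_j/3$.

**Lemma 1.** *For every $j\ge1$:*

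1) *Given $Q_1,\dots,Q_{j-1}$, a fixed point is close to $Q_j$ with probability at most $1/(8N)$.*

2) *If $x$ is not close to $Q_j$, then $f_j(x)\ge\Delta Hs_j^2/4$, and $f_j(x)>f_i(x)$ for all $i>j$.*

3) *The function $f_j$ has modulus 1 and is nonpositive on $Q_j$. The function $f_j-\|\cdot\|^2$ is $3\Delta H$-Lipschitz for $\|\cdot\|_\infty$, hence also for $\|\cdot\|$.*

*Proof.* Each coordinate has been visited $\lfloor jb/n\rfloor$ or $\lceil jb/n\rceil$ times. So the sides of $Q_j$ are at most $6s_j$, and two different possible boxes $Q_j$ are at $\|\cdot\|_\infty$-distance greater than $2s_j/3$. A point is therefore close to at most one of the $2^b$ equally likely boxes. This proves 1).

Let $s=s_j$ and $d=d_j(x)>s/3$. Since $H\ge108n$, we have $q_j(x)>(H/3-9n)s^2\ge Hs^2/4$. Thus
$$f_j(x)=\|x-c_j\|^2-9ns^2+Hsd+\Delta Hs^2/4\ \ge\ \Delta Hs^2/4 .$$
For $i>j$ we have $Q_i\subset Q_j$. Hence $\|c_i-c_j\|\le3\sqrt n\,s$ and $d_i(x)\le d+6s$. Also $\|x-c_j\|\le\sqrt n(d+3s)$ and $s_i\le\theta s$. It follows that
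$$f_i(x)\le\|x-c_j\|^2+6nsd+27ns^2+\theta Hs(d+6s)+\theta\Delta Hs^2/4 .$$
Subtracting,
$$f_j(x)-f_i(x)\ge\big((1-\theta)H-6n\big)sd+\big((1-\theta)\Delta H/4-6H-36n\big)s^2 .$$
Both coefficients are positive, because $1-\theta\ge1-3^{-1/n}\ge1/(2n)$. This proves 2).

The modulus is given by the Proposition, and $q_j\le0$ on $Q_j$. In the norm $\|\cdot\|_\infty$, the function $q_j-\|\cdot\|^2$ has Lipschitz constant at most $2n+H\le2H$. The convex set $\{q_j\le Hs_j^2/4\}$ consists of close points. On it $\|x-c_j\|_1\le4n$, so $q_j$ has Lipschitz constant at most $8n+H\le2H$ there. Outside this set the truncated term is constant. The total constant is at most $2H+2\Delta H\le3\Delta H$. ∎

*Proof of Theorem 2.* Put $F_j=\max_{1\le i\le j}f_i$, $K=2(k+1)$ and $F=F_K$. Treat $\hat x$ as a query in round $k+1$.

Define an auxiliary run of the scheme, starting with $J_0=0$. Given the queries of round $t$, let $J_t$ be the least $j>J_{t-1}$ such that none of them is close to $Q_j$. Answer them according to $F_{J_t}$.

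Each $J_t$ is a stopping time for the sequence of boxes, given the seed. The queries of round $t$ are determined by the seed and $Q_1,\dots,Q_{J_{t-1}}$. By Lemma 1, each successive candidate $j$ is rejected with conditional probability at most $1/8$. Hence $\mathbb E[J_t-J_{t-1}-1]\le1/7$, and Markov's inequality gives
$$\mathbb P(J_{k+1}>K)\le1/7 .$$

Suppose $J_{k+1}\le K$. Not being close is an open condition, so by Lemma 1 we have $F=F_{J_t}$ near each query of round $t$. By induction, the auxiliary run is then the true run on $F$. Therefore
$$F(\hat x)\ge\Delta H\theta^{2K}/4\ge\Delta HE/4,$$
where we used $3^{4b}\le(16N)^7$. On the other hand, $F\le0$ on $Q_K$. By averaging, some fixed choice of boxes gives this gap with probability at least $6/7$ over the seed. The argument applies equally to rescalings of $F$.

For 2), take $\Delta=56n$ and $f=F/(4\Delta H)$. On the cube, $\|\cdot\|^2$ has $\|\cdot\|_\infty$-Lipschitz constant $2n\le\Delta H$, so $f$ is 1-Lipschitz there.

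For 1), the minimizer of $F$ is close to $Q_1$, so its norm is at most $2\sqrt n$. Apply (2) with
$$a=\frac{R}{50n^3},\qquad \Delta=\frac{L}{6\mu aH}\ge56n .$$
The gap is at least $\mu a^2\Delta HE/4=LaE/24$. ∎

For Theorem 3 the terraces must be packed much more tightly. We combine them with Nemirovski's chain of hidden directions [3] and a variant of the wall function of [6].

Let $v_1,\dots,v_K$ be a uniformly random orthonormal system. Put
$$\tau=\max\{4\sqrt{\ell/n},\,1/K\},\qquad\rho=\tau\sqrt K,\qquad\Delta\ge\Delta_0=33\tau^2K^2 .$$
The assumption of the theorem gives $K^{-1/2}\le\rho\le1/8$ and $\Delta\ge33$. Let $\chi$ equal 0 on $(-\infty,-1]$, equal 1 on $[-1/2,\infty)$, and be linear in between. Now define
$$q_j(x)=\|x\|^2-2\sqrt K\langle v_j,x\rangle,\qquad \beta_j=\Delta(2-j/K),$$
$$h_j(x)=-2\sqrt K\langle v_j,x\rangle+\beta_j\chi(q_j(x)),$$
$$w_i(x)=\min_{u\in\mathbb R^i}\Big\{\Big(\Big\|x-\sum_{j\le i}u_jv_j\Big\|^2+\rho^2\Big)^{1/2}+2\tau\|u\|_1\Big\},$$
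$$W_i=\frac{3\Delta}{\rho}(w_i-3\rho)-2,\qquad F_i=\|\cdot\|^2+\max\{W_i,h_1,\dots,h_i\},\qquad F=F_K .$$
The function $F_i$ depends only on $v_1,\dots,v_i$.

**Lemma 2.**

1) *The function $F$ has modulus 1, and $F-\|\cdot\|^2$ is $9\Delta\sqrt K$-Lipschitz. The minimum of $F$ is $-1$, attained at the unit vector $\bar x=K^{-1/2}\sum_jv_j$.*

2) *Let $y$ be the component of $x$ orthogonal to $v_1,\dots,v_{i-1}$. Suppose that*
$$|\langle v_j,x\rangle|\le\tau\|y\|\qquad\text{for all }j\ge i. \tag{4}$$
*Then $F=F_i$ near $x$, and $F(x)-\min F\ge\Delta$.*

*Proof.* 1) The function $w_K$ is convex and 1-Lipschitz, and $\|\cdot\|^2+h_j=q_j+\beta_j\chi(q_j)$. The Proposition gives the modulus.

The function $W_K$ has Lipschitz constant $3\Delta/\rho\le3\Delta\sqrt K$. Where $q_j\le0$ we have $\|q_j'\|=2\sqrt{q_j+K}\le2\sqrt K$. So $h_j$ has Lipschitz constant at most $2\sqrt K+8\Delta\sqrt K\le9\Delta\sqrt K$.

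At $\bar x$ we have $q_j=-1$, $h_j=-2$ and $w_K\le\rho+2\tau\sqrt K=3\rho$. Thus $F(\bar x)=-1$. Bounding the maximum below by the average of the $h_j$ gives $F(x)\ge\|x\|^2-2\langle\bar x,x\rangle\ge-1$.

2) Let $y'$ be the component of $x$ orthogonal to $v_1,\dots,v_i$. By (4), $\|y'\|\ge\|y\|/2$. Hence
$$|\langle v_j,x\rangle|<2\tau(\|y'\|^2+\rho^2)^{1/2}\qquad\text{for }j>i. \tag{5}$$
Extend a minimizer in the definition of $w_i(x)$ by zeros. Its residual has norm at least $\|y'\|$. By (5), the partial derivatives of the square-root term in $u_j$, $j>i$, are smaller than $2\tau$ in absolute value. So the extended vector satisfies the optimality conditions of the convex problem defining $w_K(x)$. Since (5) is an open condition, $W_K=W_i$ near $x$.

It remains to show that $\max\{W_i(x),h_i(x)\}$ is at least $\Delta-1$ and strictly exceeds $h_j(x)$ for all $j>i$.

Let $\|y\|\le8\rho$. For $j\ge i$ we have $2\sqrt K|\langle v_j,x\rangle|\le16\rho^2\le1/4$. Hence $\chi(q_j(x))=1$ and $|h_j(x)-\beta_j|\le16\rho^2$. For $j>i$ we have $\beta_i-\beta_j\ge\Delta/K\ge33\rho^2$, so $h_i(x)>h_j(x)$. Also $h_i(x)\ge\Delta-1/4$.

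Now let $\|y\|=8\rho t$ with $t>1$. Then $w_i(x)\ge\|y'\|\ge4\rho t$, so for $j\ge i$
$$W_i(x)\ge3\Delta t-2>2\Delta+t/4\ge h_j(x).\qquad∎$$

*Proof of Theorem 3.* Treat $\hat x$ as a query in round $k+1\le K$. Consider the auxiliary run in which round $i$ is answered according to $F_i$. Its queries in round $i$ depend only on the seed and $v_1,\dots,v_{i-1}$.

Given these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $m\ge n/2$. For such a vector $v$ and a fixed $y$,
$$\mathbb P(|\langle v,y\rangle|>\tau\|y\|)\le2e^{-m\tau^2/2}$$
(see [13]). So (4) fails for some query with probability at most $2K^2Ne^{-4\ell}\le1/4$.

Otherwise, by Lemma 2 and induction, the auxiliary run is the true run on $F$, and $F(\hat x)-\min F\ge\Delta$. Averaging fixes the vectors $v_j$.

Apply (2) with
$$a=\min\Big\{R,\frac{L}{18\mu\Delta_0\sqrt K}\Big\},\qquad\Delta=\frac{L}{18\mu a\sqrt K}\ge\Delta_0 .$$
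The gap becomes $\mu a^2\Delta=La/(18\sqrt K)$. Since $\Delta_0=33\max\{1,16K^2\ell/n\}$, this is the stated bound.

For (3), take $k=D(\varepsilon,N)$. Either $K>n/(1024\ell)$, or the stated bound is at most $\varepsilon$. Solving for $K$ gives (3). ∎

**Batch Schemes Based on Function Values: Upper Bounds.** Put
$$S=\min\{(LR/\varepsilon)^2,\ \kappa,\ n\ln(4LR/\varepsilon)\}.$$

**Theorem 4.** $D(\varepsilon,2n+1)\le CS$.

**Theorem 5.** *If $\kappa\le n^2$, then $D(\varepsilon,N)\le Cn^{1/4}\sqrt{\kappa\ln\kappa}$ for some $N\le n^C$.*

Theorem 4 runs classical first-order methods on finite differences, and serves to show where the lower bounds are sharp. Theorem 5 shows that (3) cannot be improved to order $S$ for all $\kappa$.

Two more lemmas are needed. Put $\alpha=\varepsilon/(4L)$. Call $g$ a *cut at $y$* if $\|g-\mathbb Ef'(y+\xi)\|\le\mu\alpha$ for some random vector $\xi\in B_\alpha(0)$ that has a density. In both lemmas $f\in\mathcal F$ and $\|y\|\le L/(5\mu)$.

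**Lemma 3.** *If $f(y)>f^*+\varepsilon$, then $\|y-x^*\|>4\alpha$, and every cut $g$ at $y$ satisfies $0<\|g\|\le2L$ and*
$$\langle g,y-x^*\rangle\ge2\alpha\|g\|+\mu\|y-x^*\|^2/8. \tag{6}$$

*Proof.* The first claim and the bound $\|g\|\le2L$ follow from the Lipschitz condition. Let $x\in B_{2\alpha}(x^*)$. Then
$$f(x+\xi)\le f^*+3L\alpha<f(y+\xi).$$
Letting $\lambda\to0$ in the Definition gives $\langle f'(y+\xi),y-x\rangle\ge\mu\|y-x\|^2$ almost surely. Since $\|y-x\|\ge\|y-x^*\|/2>2\alpha$,
$$\langle g,y-x\rangle\ge\mu\|y-x\|^2-\mu\alpha\|y-x\|\ge\mu\|y-x^*\|^2/8>0 .$$
Thus $g\ne0$. Take $x=x^*+2\alpha g/\|g\|$. ∎

The next lemma uses the idea of quantitative differentiation [14]. Its difference steps are extremely small, so exact values are essential.

**Lemma 4.** *For every $\delta>0$, one batch of $2n$ values gives a cut at $y$ with probability at least $1-\delta$.*

*Proof.* Truncate $f(x)-f(y)$ to the interval with endpoints $\pm L(2\alpha-\|x-y\|)_+$. The resulting function $\varphi$ is $L$-Lipschitz, vanishes outside $B_{2\alpha}(y)$, and equals $f-f(y)$ on $B_\alpha(y)$.

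Let $A_h(x)$ have coordinates $(\varphi(x+he_i)-\varphi(x-he_i))/(2h)$. Let $\bar A_h(x)$ be the average of $\varphi'$ over $x+[-h,h]^n$. The $i$-th coordinate of $A_h-\bar A_h$ is obtained from $\varphi$ by a Fourier multiplier of absolute value
$$\frac{|\sin h\omega_i|}{h}\,\Big|1-\prod_{l\ne i}\frac{\sin h\omega_l}{h\omega_l}\Big| .$$
The sum over $i$ of the squares is at most $\|\omega\|^2\min\{(h\|\omega\|)^4,\,4n(h\|\omega\|)^{-2}\}$. Summing over $h_m=2^{-m}\alpha/\sqrt n$, $m\ge1$, gives at most $7n\|\omega\|^2$. By Plancherel's theorem,
$$\sum_m\int\|A_{h_m}-\bar A_{h_m}\|^2\le7nL^2\,\mathrm{vol}\,B_{2\alpha}(y).$$

Choose $x$ uniformly in $B_{\alpha/2}(y)$ and $m$ uniformly in $\{1,\dots,M\}$. Then
$$\mathbb E\|A_{h_m}(x)-\bar A_{h_m}(x)\|^2\le7n4^nL^2/M,$$
and the averaging cube lies in $B_\alpha(y)$. By Markov's inequality, $A_{h_m}(x)$ is a cut with probability at least $1-\delta$ once $M\ge7n4^nL^2/(\delta\mu^2\alpha^2)$. ∎

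*Proof of Theorem 4.* In round $t$ we obtain $f(y_t)$ and a cut $g_t$ at $y_t$. At the end we output the best $y_t$. Choose $\delta$ so that all cuts are valid with probability at least $1/2$. For each of three methods, we bound the number $T$ of initial rounds in which $f(y_t)>f^*+\varepsilon$.

In the first two methods $y_1=0$, and $y_{t+1}$ is the projection of $y_t-h_tg_t/\|g_t\|$ onto $B_R(0)$. Put $r_t=\|y_t-x^*\|$ and $A=16L/\mu$. By (6),
$$r_{t+1}^2\le(1-2h_t/A)r_t^2-4\alpha h_t+h_t^2 .$$
With $h_t=2\alpha$ this gives $T\le4(LR/\varepsilon)^2$. With $h_t=A/(t+1)$, multiply by $t(t+1)$ and sum. We get $2\alpha AT(T+1)\le A^2T$, so $T\le32\kappa$.

In the third method $P_1=B_{2R}(0)$, the point $y_t$ is the centroid of $P_t$, and
$$P_{t+1}=\{x\in P_t:\langle g_t,x-y_t\rangle\le0\}.$$
By (6), these sets contain $B_{2\alpha}(x^*)$. By Grünbaum's theorem [15], a half-space bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of the volume. Hence $T\le3n\ln(4LR/\varepsilon)$. ∎

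*Proof of Theorem 5.* We combine the importance sampling of [6] with a search along a segment, in the spirit of geometric descent [16].

It suffices to pass from a point $x^0$ with $f(x^0)-f^*\le2\varepsilon$ to a point with gap at most $\varepsilon$. Indeed, the origin has gap at most $LR$, and the costs for the accuracies $2^i\varepsilon<LR$ are dominated by a geometric series.

*Smoothing.* Let $\tilde f$ be $f$ composed with the projection onto $\Omega$. Put
$$\sigma=\frac{\alpha}{10\sqrt n},\qquad G(y)=\mathbb E\tilde f(y+\sigma Z),\qquad Z\sim N(0,I_n).$$
Then $G'$ is $(L/\sigma)$-Lipschitz, $|G-\tilde f|\le\varepsilon/2$ and $G\ge f^*$.

If $G(y)\le G(x^0)$, then $\tilde f(y)\le f^*+3LR$. By (1), the projection of $y$ has norm at most $L/(5\mu)$, so it equals $y$.

Moreover, $\mathbb P(\sigma\|Z\|>\alpha/2)\le e^{-8n}\le1/(32\kappa)$. Conditioning on the opposite event changes the mean gradient by at most $L/(16\kappa)=\mu\alpha/4$. Put $\eta=L/(64\kappa^2)$. It follows that, if $\|p\|\le L/(5\mu)$ and $\|u\|\le\sigma$, every vector within $\eta$ of $G'(p+u)$ is a cut at $p$.

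*One round.* Put
$$\gamma=\frac{Ln^{1/4}}{\sqrt{\kappa\ln\kappa}},\qquad m=\Big\lceil\frac{2L}\gamma\Big\rceil,\qquad t=\frac{\sigma\mu^3\alpha^2}{2L^3}<1,\qquad\lambda=\frac{\mu\alpha}{4\gamma}<1 .$$
The state is a pair $(x,z)$, initially $(x^0,0)$. A round starts with $p=x$ and $u=0$. It repeatedly finds $g$ within $\eta$ of $G'(p+u)$ and acts as follows.

a) If $\|g\|>\gamma$, replace $u$ by $u-(\sigma/m)g/\|g\|$. After the $m$-th such step, stop and call the round a *descent round*.

b) Otherwise, if $\langle g,z-p\rangle<-\mu\alpha^2$, replace $p$ by $p+t(z-p)$.

c) Otherwise, stop and call the round a *cut round*. Record $p$. Put $\bar z=(1-\lambda)z+\lambda p$, and replace $z$ by the projection of $\bar z-2\alpha g/\|g\|$ onto $B_R(0)$. If $g=0$, leave $z$ unchanged.

At the end of the round set $x=p+u$.

We have $\eta\le\gamma/4$ and $\|z-p\|\le L/\mu$, so $\eta\|z-p\|\le\mu\alpha^2/4$. Since $G'$ is $(L/\sigma)$-Lipschitz, step a) lowers $G(p+u)$ by at least $\sigma\gamma/(2m)$, and step b) lowers it by at least $t\mu\alpha^2/2$. Thus $x$ and $p$ stay in $B_{L/(5\mu)}(0)$. The total decrease is at most $3\varepsilon$. So a round has at most $n^C$ steps, and there are at most $6\varepsilon/(\sigma\gamma)=240L\sqrt n/\gamma$ descent rounds.

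*Cut rounds.* Suppose the recorded point has $f(p)>f^*+\varepsilon$. Then $\mu\alpha^2\le\mu\|p-x^*\|^2/16$. From (6), $\|g\|\le\gamma$ and the failure of test b),
$$\Big\langle\frac g{\|g\|},\bar z-x^*\Big\rangle\ge2\alpha+\frac{\mu\|p-x^*\|^2}{16\gamma}.$$
Also $\|\bar z-x^*\|^2\le(1-\lambda)\|z-x^*\|^2+\lambda\|p-x^*\|^2$. Together these give
$$\|z_{\rm new}-x^*\|^2\le(1-\lambda)\|z-x^*\|^2-4\alpha^2 .$$
Since $R/(2\alpha)\le\kappa$, at most $1+2\lambda^{-1}\ln\kappa=1+32\kappa\gamma L^{-1}\ln\kappa$ cut rounds occur before a point with gap at most $\varepsilon$ is recorded. The total number of rounds is at most $Cn^{1/4}\sqrt{\kappa\ln\kappa}$. One further batch selects the best recorded point.

*Each round needs only one batch.* Cover the segment $[x,z]$ by a grid of spacing at most $\sigma$. Every point $p+u$ of the round has the form $\bar p+\sigma d$, with $\bar p$ on the grid and $\|d\|\le2$. Differentiating the Gaussian density gives
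$$G'(\bar p+\sigma d)=\mathbb E\Big[\frac{\tilde f(\bar p+\sigma Z)-\tilde f(\bar p)}{\sigma}\,(Z-d)\,e^{\langle d,Z\rangle-\|d\|^2/2}\Big].$$
The random vector has second moment at most $Cn^2L^2$, and its query points do not depend on $d$.

At the start of the round, query an independent sample of polynomial size for every grid point and every step number. Each step then uses a sample independent of the preceding steps. By Chebyshev's inequality and a union bound, $N\le n^C$ suffices for all estimates at all accuracies $2^i\varepsilon$ to be valid with probability at least $1/2$. ∎

**Corollary.** *Let $N\ge2n+1$.*

1) *If $\varepsilon\le LR/(1200n^3)^2$, then*
$$\frac{n\ln(LR/\varepsilon)}{14\ln(16N)}\le D(\varepsilon,N)+1\le Cn\ln(LR/\varepsilon).$$

2) *If $\kappa\le\sqrt n$ or $\kappa\ge n^2$, then $cS/\ell^2\le D(\varepsilon,N)+1\le CS$.*

3) *If $\varepsilon=LR/\sqrt n$ and $\mu R\le Ln^{-3/2}$, then $D(\varepsilon,N)+1\ge cn/\ell$.*

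*The lower bounds remain valid for every local oracle.*

*Proof.* The upper bounds are Theorem 4. The lower bound in 1) is Theorem 2 solved for $k$.

If $\kappa\le\sqrt n$, the minimum in (3) is at least $S/\ell$. If $\kappa\ge n^2$, it is at least $\min\{(LR/\varepsilon)^2,n/\ell\}$, which gives 3). It also gives 2) when $\varepsilon>LR/(1200n^3)^2$, because then $\ln(4LR/\varepsilon)\le C\ell$. For smaller $\varepsilon$, use 1). ∎

Part 3) and Theorem 1 give the separation stated in the Introduction.

**Conclusion.** At high accuracy, minimizing a nonsmooth strongly quasiconvex function is an essentially sequential task. Beyond the $2n+1$ exact values used by one finite-difference step, a batch of size $N$ reduces the worst-case number of rounds by at most a factor $O(\ln N)$.

The range $\sqrt n<\kappa<n^2$ is not settled. For $R=L/(400\mu)$ and sufficiently large polynomial batches, the number of rounds there lies between $(n\kappa)^{1/3}$ and $\min\{n^{1/4}\sqrt\kappa,\,n\}$, up to logarithms. These bounds differ by a factor of at most $n^{1/6}$.
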